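# Safe MPC Alignment with a Changing Human Intent: Tight Bounds on the Number of Corrections

Claude

*Autonomous unpublished manuscript*

**Abstract.** A robot can learn the $r$ feature weights of a safety constraint in its model predictive control (MPC) policy by cutting a hypothesis space with human directional corrections. The existing guarantee requires one ball of weights to agree with every correction ever given. We determine how far this requirement can be relaxed. We assume that each correction agrees only with the user's current intent, a ball whose center and radius may change. The center starts in a box of half-width $R$, and the radii are at most $R/4$. For every schedule of move lengths and radii, we find the minimax number of corrections up to a universal constant factor. For a constant radius $\rho$ and move lengths $\delta_j$, it is of order $r\ln(R/\rho)+r\sum_j\ln(1+\delta_j/(\rho\sqrt r))$. The lower bound holds on a convex MPC problem with one input, even for randomized learners that know the schedule. The upper bound is attained by one deterministic learner that knows nothing about the schedule. It cuts a convex body in $r+2$ dimensions and lets part of it grow back. The results concern the number of corrections, not computing time or safety during learning.

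**Index Terms.** Learning from human feedback, model predictive control, cutting-plane methods, concept drift, lower bounds.

## I. Introduction

What a person regards as safe robot behavior is not fixed. An operator may accept higher speeds as her trust grows, become more exacting after a near miss, or hand the robot to a colleague with different standards. A robot that learns its safety constraint from feedback has to follow such changes, usually without being told about them.

Xie et al. [1] showed how to learn a safety constraint from directional corrections. Each correction removes a half-space of candidate weights, and a volume argument bounds the number of corrections. Their formulation lets the intent vary within a set, but their analysis needs one ball that is consistent with all corrections. A removed half-space never returns. If the intent later moves into it, no subsequent estimate can reach the intent.

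This raises two questions. Q1: how many corrections does a changing intent *force* on every learner? Q2: can one learner meet this limit *without knowing* when the intent moves, how far it moves, or how exacting the user is?

We answer both up to constant factors, for constraints that are affine in $r$ weights and corrections that are valid for the current intent ball. Throughout, the radii are at most a quarter of the half-width $R$ of the initial box. Our contributions are the following.

(I) We associate a number $\Lambda$ with every schedule of move lengths and radii. We prove that every learner needs at least $r\Lambda/34$ corrections in expectation in the worst case. For a constant radius $\rho$ and an intent that starts in the box,

$$
r\Lambda=r\ln\frac R\rho+\sum_j r\ln\Big(1+\frac{\delta_j}{\rho\sqrt r}\Big).\tag{1}
$$

Slow drift therefore costs about $\sqrt r$ corrections per radius traveled, while a long jump costs $r$ times a logarithm.

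(II) We give a deterministic learner, *cut-and-regrow*, that receives at most $334\,r\Lambda$ corrections on every schedule simultaneously. It is given no radius, move length or change time.

(III) We identify the critical speed of drift. If a ball of radius $\rho$ moves by at most $\delta$ per control step, the optimal worst-case long-run frequency of corrections is $\Theta(\min\{1,\sqrt r\,\delta/\rho\})$.

Section II covers earlier work and Section III states the problem. Section IV describes the learner, and Section V gives the main results. Section VI discusses their scope. All proofs are in the Appendix.

## II. Related Work

### A. Learning from Directional Corrections

Jin et al. [2] used cutting planes to learn cost functions from directional corrections, and [1] extended the approach to constraints inside a logarithmic barrier. Batch cutting [3] tolerates false labels when learning a fixed reward.

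For a fixed intent, the optimal count $\Theta(r\ln(R/\rho))$ is classical [4], [5]. The inscribed ellipsoid rule of [1] attains this order by the theorem of [6], which controls the volume of the ellipsoid. We do not use the ratio $1-1/r$ stated for the volume of the hypothesis space in [1, Lemma 5]. It fails for a triangle, where a central cut parallel to a side can leave $5/9$ of the area.

These guarantees assume a fixed target. Our bounds include that case and also give the price of each change.

### B. Learning a Moving Target

Tracking bounds for perceptron-type methods are linear in the path length of the target and polynomial in the inverse margin [7], [8]. Paes Leme et al. [9] study binary search for a drifting scalar, including unknown drift rates. Emamjomeh-Zadeh et al. [10] treat a target that moves on a finite graph, and Ma et al. [11] study drifting half-spaces with random examples and noisy labels. Alternately enlarging and shrinking an uncertainty set is also familiar from quantized control [12].

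The table shows what standard analyses give in our setting for a constant radius. Here $P=\sum_j\delta_j$, and $K$ is the number of corrections.

| Method | Bound on $K$, up to constants | Requires |
|---|---|---|
| Enlarge the hypothesis space after each move and cut at its centroid | $r\ln\frac R\rho+r\sum_j\ln(1+\frac{\delta_j}\rho)$ | sizes and times of the moves |
| Projected perceptron | $(rR^2+\sqrt r\,RP)/\rho^2$ | $\rho$; intent stays in the box |
| Convex body chasing | $\sqrt{r\ln K}\,(\sqrt r\,R+P)/\rho$ | $\rho$ |
| This paper | $r\ln\frac R\rho+r\sum_j\ln(1+\frac{\delta_j}{\rho\sqrt r})$ | none of these |

The first bound loses a factor $\sqrt r$ on short moves. The next two are polynomial, instead of logarithmic, in $R/\rho$ and in the length of a jump.

### C. Chasing Convex Bodies

In convex body chasing [13], a player must move into each requested convex set. Requesting the half-space at depth $\rho$ behind each cut makes the player move at least $\rho$ per correction. The competitive ratio $O(\sqrt{r\ln K})$ of [14], [15] then gives the third row of the table. Better ratios are known for nested requests [16], [17]. For general requests, the ratio is $\Omega(r)$ when the horizon is unrestricted [18].

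Several of our ideas come from this literature. Our update is a homogenized and reweighted form of the work function used in [14], [15]. The translation step in Lemma 4 is related to the reflection argument of [14], and weighted centroids appear in [16]. Our lower bound combines the cube construction of [13] with the bisection argument of [5]. The new ingredient is a regrowth rule that sets its own scale. To our knowledge, neither the rate (1) nor its extension to unknown, varying radii was previously known.

## III. Preliminaries and Problem Formulation

### A. Penalty-Based Safe MPC

We use the controller of [1]. At each rollout step, the robot plans a trajectory $\xi=(x_{0:T},u_{0:T-1})$ under known dynamics by locally minimizing

$$
B(\xi,\theta)=J(\xi)-\gamma\ln(-g_\theta(\xi)),\qquad g_\theta(\xi)=\phi_0(\xi)+\theta^\top\phi(\xi).\tag{2}
$$

The cost $J$, the features $\phi_0,\phi$ and the constant $\gamma>0$ are known. The weights $\theta\in\mathbb R^r$ are learned. All functions are differentiable, and $\nabla$ is the gradient in $u_{0:T-1}$ through the dynamics. Norms are Euclidean unless marked otherwise.

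We assume a known closed convex set $\Omega\subseteq\mathbb R^r$ of admissible weights, possibly all of $\mathbb R^r$. For $\theta\in\Omega$, the solver returns a plan $\xi_\theta$ with

$$
g_\theta(\xi_\theta)<0,\qquad \nabla B(\xi_\theta,\theta)=0.\tag{3}
$$

These are the two properties of the solver on which the cuts of [1] rely. The planning problem need not be convex, and the sequence of states is arbitrary.

### B. Problem Formulation

*1) Changing intent.* Time is divided into epochs $j=1,\dots,n$, each lasting one or more rollout steps. In epoch $j$, the intent is a closed ball $\mathcal B(c_j,\rho_j)\subseteq\Omega$. Let $\Theta_0=[-R,R]^r$. The intent follows the *schedule* $(\delta_j,\rho_j)_{j=1}^n$ if, for some $c_0\in\Theta_0$,

$$
\|c_j-c_{j-1}\|\le\delta_j,\qquad 0<\rho_j\le R/4\qquad(j=1,\dots,n).\tag{4}
$$

The intent may leave $\Theta_0$. The fixed intent of [1] corresponds to $n=1$ and $\delta_1=0$.

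*2) Directional corrections.* At each step, the user either stays silent or gives a correction $a$ to the first input. Write $\mathbf a=(a,0,\dots,0)$. A correction of the plan $\xi$ in epoch $j$ must satisfy

$$
g_\theta(\xi)<0\quad\text{and}\quad\langle\mathbf a,-\nabla B(\xi,\theta)\rangle\ge0\qquad\text{for all }\theta\in\mathcal B(c_j,\rho_j).\tag{5}
$$

We require the second inequality to be strict at $c_j$, which excludes vacuous corrections. Condition (5) is the one that the algorithm of [1] imposes on observed corrections, restricted to the current ball.

*3) The tracking problem.* A learner is a possibly randomized rule that selects $\theta\in\Omega$ at each step from the state and the past feedback. Its cost is the total number of corrections. If the user corrects whenever (5) permits, this is the number of steps at which the plan admits a valid correction.

We seek the optimal worst-case cost for each schedule. It will be expressed through

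$$
\epsilon_j=\frac{\delta_j}{\sqrt r},\qquad \sigma_0=R,\qquad \sigma_j=\min\{\rho_j,\ \sigma_{j-1}+\epsilon_j\},\qquad \Lambda=\sum_{j=1}^n\ln\frac{\sigma_{j-1}+\epsilon_j}{\sigma_j}.\tag{6}
$$

One can read $\sigma_j$ as the uncertainty per weight. It grows by the root-mean-square movement $\epsilon_j$, and it must be reduced whenever it exceeds the current radius. The number $\Lambda$ totals these reductions on a logarithmic scale. Telescoping gives

$$
\Lambda=\ln\frac R{\sigma_n}+\Gamma,\qquad \Gamma=\sum_{j=1}^n\ln\Big(1+\frac{\epsilon_j}{\sigma_{j-1}}\Big).\tag{7}
$$

When $\rho_j\equiv\rho$ and $\delta_1=0$, this is (1).

## IV. Overview of Alignment by Cutting and Regrowing

### A. From Corrections to Cuts

Our learner holds its estimate $\theta_i$ fixed until the $i$th cut. The following lemma restates [1, Lemmas 3 and 4] in the form we need.

**Lemma 1.** *Suppose the plan of $\theta_i\in\Omega$ is corrected in epoch $j$. From the plan and the correction, the robot can compute a unit vector $\nu_i$ such that*

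$$
\nu_i^\top(c_j-\theta_i)\ge\rho_j.\tag{8}
$$

*Proof.* See Appendix A.

If an estimate $\theta_i$ falls outside $\Omega$, it is not executed. The robot instead takes $\nu_i$ to be the unit vector pointing from $\theta_i$ to its projection on $\Omega$. Then $\nu_i^\top(\theta-\theta_i)\ge0$ throughout $\Omega$, and hence on the intent ball, so (8) holds again. We call this an *internal cut*. It costs the user nothing.

### B. Main Algorithm

We work with points $y=(w,v,l)\in\mathbb R\times\mathbb R^r\times\mathbb R$. The ball $\mathcal B(c,\sigma)$ is represented by positive multiples of the segment

$$
\mathcal S(c,\sigma)=\{(1,c,l):0\le l\le\sqrt r\,\sigma\}.\tag{9}
$$

The learner maintains a convex *hypothesis body* $\mathcal H$. The largest $\omega$ for which $\omega\mathcal S(c,\sigma)\subseteq\mathcal H$ measures the plausibility of that ball.

Let $\mathcal D=\{(0,v,l):\|v\|^2+l^2\le1\}$. The *height* of a compact convex set $\mathcal A$ is $\eta(\mathcal A)=\max_{y\in\mathcal A}l(y)$. When the height is positive, define the *regrowth* of $\mathcal A$ by

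$$
\mathcal G(\mathcal A)=\operatorname{conv}\Big(\mathcal A\cup\tfrac12\eta(\mathcal A)\,\mathcal D\Big).\tag{10}
$$

> **Algorithm 1: Cut-and-regrow**
>
> **Initialize** $\mathcal H_0=\mathcal G(\mathcal S(0,R))$. For $i=1,2,\dots$:
>
> **Step 1.** Compute $\theta_i$ from $\mathcal H_{i-1}$ by (13) below.
>
> **Step 2.** If $\theta_i\in\Omega$, run the MPC policy with weights $\theta_i$ until a correction arrives, and obtain $\nu_i$ from Lemma 1. Otherwise obtain $\nu_i$ from an internal cut.
>
> **Step 3.** Set $\mathcal H_i=\mathcal G(\mathcal H_{i-1}\cap\mathcal C_i)$, with the cutting set (11).

The cutting set is the homogeneous form of (8):

$$
\mathcal C_i=\{(w,v,l):\ \nu_i^\top(v-w\theta_i)\ge l/\sqrt r\}.\tag{11}
$$

It involves no unknown quantity, because the radius has become a coordinate.

### C. Properties and Geometric Interpretation

Call a compact convex set $\mathcal H$ *regrown* if $\eta(\mathcal H)>0$ and $\frac12\eta(\mathcal H)\mathcal D\subseteq\mathcal H$. The first property is that a cut does not lower the plausibility of the current intent.

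**Lemma 2.** *Each $\mathcal H_i$ is regrown, and $\mathcal H_i\subseteq\mathcal H_{i-1}$. Suppose cut $i$ is made in epoch $j$, and let $\omega>0$ and $0<\sigma\le\rho_j$. If $\omega\mathcal S(c_j,\sigma)\subseteq\mathcal H_{i-1}$, then $\omega\mathcal S(c_j,\sigma)\subseteq\mathcal H_i$.*

*Proof.* See Appendix B.

The second property is that nearby balls have similar plausibility.

**Lemma 3.** *Let $\mathcal H$ be regrown, and let $\omega\mathcal S(c,\sigma)\subseteq\mathcal H$ with $\omega,\sigma>0$. Suppose $\sigma'\ge\sigma$ and $\Delta\ge\sqrt{\|c'-c\|^2/r+(\sigma'-\sigma)^2}$. Then*

$$
\omega'\mathcal S(c',\sigma')\subseteq\mathcal H\qquad\text{whenever}\qquad 0<\omega'\le\frac{\omega}{1+2\Delta/\sigma}.
$$

*Proof.* See Appendix C.

The bodies are thus nested, as in [1], but no ball is ever eliminated. A ball that contradicts a correction is only pushed toward the origin. The factor $1+2\Delta/\sigma$ produces the logarithmic price of a move in (1).

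## V. Implementation and Main Results

### A. Selecting the Estimate

Let $N=32r$ and $b=N-(r+2)=31r-2$. We measure sets by

$$
\mu(\mathcal A)=\int_{\mathcal A}\max\{l,0\}^b\,dw\,dv\,dl.\tag{12}
$$

Then $\mu(t\mathcal A)=t^N\mu(\mathcal A)$ for $t>0$, and $\mu$ is invariant under translations in $v$. Let $(\bar w,\bar v,\bar l)$ be the centroid of $\mu$ restricted to $\mathcal H_{i-1}$. We choose

$$
\theta_i=\bar v/\bar w.\tag{13}
$$

The proof of Theorem 1 shows that this is always well defined.

We use Grünbaum's inequality [19] in its log-concave form [20, Lemma 5.12]: *for a log-concave probability density, every closed half-space containing the mean has probability at least $1/e$.* The density of $\mu$ restricted to a convex set is log-concave, and $\nu^\top(v-w\theta_i)$ vanishes at the centroid. Since $1-1/e<2/3$, every unit vector $\nu$ satisfies

$$
\mu\big(\mathcal H_{i-1}\cap\{\nu^\top(v-w\theta_i)>0\}\big)\le\tfrac23\,\mu(\mathcal H_{i-1}).\tag{14}
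$$

The main difficulty is that regrowth might restore what the cut removed. The next lemma shows that it restores little.

**Lemma 4.** *If (14) holds, then $\mu(\mathcal H_i)\le\frac34\mu(\mathcal H_{i-1})$.*

*Proof.* See Appendix D.

The weight in (12) puts most of the mass near the top of the body. There, the cut (11) has a margin of order $1/\sqrt r$ relative to the height. A high point that has regrown across this margin can be translated back, and by Pythagoras' theorem it then lies in the body shrunk by a factor $1-1/(8r)$. Since $\mu$ has degree $32r$, the shrunken body has little mass. This quadratic gain explains the factor $\sqrt r$ in (1).

### B. Result 1: An Upper Bound for Every Schedule

**Theorem 1 (Tracking without knowledge of the schedule).** *Consider any MPC problem satisfying (2)–(3), any intent following a schedule (4), and any corrections satisfying (5). Algorithm 1 makes at most*

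$$
334\,r\Lambda
$$

*cuts, and therefore receives at most that many corrections. The states, intents and corrections may be chosen adaptively.*

*Proof.* See Appendix E.

The theorem also covers a misspecified initial box, for which the method of [1] is designed to report failure. Suppose the intent is a fixed ball in $\Omega$ of radius $\rho\le R/4$, with its center at distance $D$ from $\Theta_0$. Taking $n=1$ and $\delta_1=D$ gives at most $334\,r\ln\big((R+D/\sqrt r)/\rho\big)$ corrections.

### C. Result 2: A Matching Lower Bound

The hard instance is a vehicle that cycles through $r$ zones, each with its own speed limit. Its state consists of a zone indicator $x\in\{e_1,\dots,e_r\}$, which is shifted cyclically at each step, and a position $p$ with $p^+=p+u$. The input $u$ is scalar and the horizon is one. For $M>0$, set

$$
J=-\frac{\gamma\,p^+}{3M},\qquad g_\theta=u-3M-\theta^\top x,\qquad\Omega=[-M,M]^r.\tag{15}
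$$

The dynamics are linear, and the cost and constraint are affine in the input. In zone $h$, the plan of $\theta$ is $u=\theta[h]$. Every such plan is safe for all weights in $\Omega$, so no emergency stop is needed.

**Theorem 2 (Corrections forced by a schedule).** *Fix $r\ge1$ and any schedule (4), and let $M=2R+\sum_j\epsilon_j$. For problem (15), there are fixed epoch lengths, a random intent that follows the schedule, and a user obeying (5), such that every learner receives at least*

$$
r\Lambda/34
$$

*corrections in expectation. The intent is drawn before the run. The learner may know its distribution, the schedule and the epoch lengths. In zone $h$ and epoch $j$, the user corrects every input with $|u-c_j[h]|>9\rho_j$.*

*Proof.* See Appendix F.

Theorems 1 and 2 show that the minimax number of corrections is $\Theta(r\Lambda)$ for every schedule. In the worst case, advance knowledge of the schedule, randomization, and choosing the weights after seeing the state together save at most a constant factor. The last clause of Theorem 2 shows that this remains true when silence is informative.

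### D. Result 3: The Critical Speed of Drift

Theorem 2 lets the construction choose the length of each epoch. The same rate holds when the intent obeys a speed limit at every rollout step.

**Theorem 3 (Steady drift).** *Let $0<\rho\le R/4$ and $\delta>0$. Consider intents of radius $\rho$ whose center starts in $\Theta_0$ and moves by at most $\delta$ per step. Let $K_k$ be the number of corrections in the first $k$ steps.*

*(I) Under (2), (3) and (5), Algorithm 1 satisfies*

$$
K_k\le334\Big(r\ln\frac R\rho+k\,\frac{\sqrt r\,\delta}{\rho}\Big).
$$

*(II) For problem (15) with $M=R$, there are a random intent of this kind, contained in $\Theta_0$ at all times, and a user obeying (5), such that every learner satisfies*

$$
\liminf_{k\to\infty}\frac{\mathbb E K_k}{k}\ge\frac1{12}\min\Big\{1,\frac{\sqrt r\,\delta}{\rho}\Big\}.
$$

*Proof.* See Appendix G.

Corrections can therefore be kept rare in the worst case exactly when the drift per step is small compared with $\rho/\sqrt r$.

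### E. Representing the Hypothesis Body

Let $\eta_k=\eta(\mathcal H_k)$. Unrolling the convex hulls in (10) describes $\mathcal H_i$ explicitly. A point $y_{i+1}$ belongs to $\mathcal H_i$ exactly when there are $y_0,\dots,y_i$, all sharing its first coordinate $w\ge0$, such that

$$
y_0\in w\mathcal S(0,R),\qquad y_k\in\mathcal C_k\ \ (1\le k\le i),\qquad w+\sum_{k=0}^i\frac2{\eta_k}\|y_{k+1}-y_k\|\le1.
$$

Membership and height are thus second-order cone problems with $O(ir)$ variables. The sum is a weighted length of a path that explains the corrections. Since $\eta_k$ is nonincreasing, old movement is discounted, at a rate set by the cuts themselves.

The proof of Theorem 1 uses the estimate only through (14). The exact centroid may therefore be replaced by a sampled one, as in [21], provided that (14) holds.

## VI. Discussion and Conclusion

### A. Discussion

*1) Other sources of cuts.* The upper bound uses feedback only through (8). An emergency stop also gives such a cut if the plan is unsafe for the whole intent ball. In that case $\phi(\xi)^\top(\theta-\theta_i)>0$ on the ball, so $\nu_i=\phi(\xi)/\|\phi(\xi)\|$ satisfies (8). If these stops are used as cuts, Theorem 1 bounds stops and corrections together.

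*2) What the count certifies.* Theorem 1 applies to every schedule that can explain the observed feedback. After $K$ corrections, the robot can therefore certify that every explanation satisfying (4)–(5) has $\Lambda\ge K/(334r)$.

*3) Limitations.* The constants are large and have not been optimized. The description of $\mathcal H_i$ grows with $i$, and we have neither analyzed the running time nor run experiments. The bounds use a fixed Euclidean metric on the weights, so the scaling of the features matters. As in [1], plans executed during learning are not guaranteed to be safe.

### B. Conclusion

The guarantee of safe MPC alignment extends to an intent that drifts, jumps and changes its radius, provided each correction is valid for the current ball. For every schedule (4), the minimax number of corrections is $\Theta(r\Lambda)$. Cutting and regrowing one convex body attains this order without any knowledge of the schedule.

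## Appendix: Proofs of Lemmas and Theorems

### A. Proof of Lemma 1

Let $\xi$ be the corrected plan, and define the known affine function

$$
F(\theta)=g_\theta(\xi)\,\langle\mathbf a,\nabla J(\xi)\rangle-\gamma\,\langle\mathbf a,\nabla g_\theta(\xi)\rangle .
$$

Whenever $g_\theta(\xi)<0$, we have $F(\theta)=-g_\theta(\xi)\,\langle\mathbf a,-\nabla B(\xi,\theta)\rangle$. By (3), $F(\theta_i)=0$. By (5), $F\ge0$ on the intent ball and $F(c_j)>0$.

Hence $F$ is a positive multiple of $\nu_i^\top(\theta-\theta_i)$ for a unit vector $\nu_i$. Evaluating at $c_j-\rho_j\nu_i$ gives (8). ∎

### B. Proof of Lemma 2

If $\eta(\mathcal A)>0$, then $\mathcal G(\mathcal A)$ has the same height as $\mathcal A$ and is regrown. Any regrown set containing $\mathcal A$ has height at least $\eta(\mathcal A)$, so

$$
\mathcal A\subseteq\mathcal H\ \text{ and }\ \mathcal H\text{ regrown}\quad\Longrightarrow\quad\mathcal G(\mathcal A)\subseteq\mathcal H.\tag{16}
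$$

The body $\mathcal H_0$ is regrown. If $\mathcal H_{i-1}$ is regrown, then $\mathcal H_{i-1}\cap\mathcal C_i$ contains $t(0,\nu_i,1)$ for small $t>0$, so it has positive height. Therefore $\mathcal H_i$ is regrown, and (16) gives $\mathcal H_i\subseteq\mathcal H_{i-1}$.

Finally, by (8), every point $(w,v,l)$ of $\omega\mathcal S(c_j,\sigma)$ satisfies

$$
\nu_i^\top(v-w\theta_i)=\omega\,\nu_i^\top(c_j-\theta_i)\ge\omega\sigma\ge l/\sqrt r .
$$

The segment thus lies in $\mathcal C_i$ and survives the update. ∎

### C. Proof of Lemma 3

The height of $\mathcal H$ is at least $\omega\sqrt r\,\sigma$, so $\frac12\omega\sqrt r\,\sigma\,\mathcal D\subseteq\mathcal H$. Also, $\mathcal S(c',\sigma')\subseteq\mathcal S(c,\sigma)+\sqrt r\,\Delta\,\mathcal D$. By convexity,

$$
\omega\mathcal S(c',\sigma')\subseteq\mathcal H+\frac{2\Delta}\sigma\mathcal H=\Big(1+\frac{2\Delta}\sigma\Big)\mathcal H .
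$$

This proves the claim for the largest stated $\omega'$. Smaller values follow because $0\in\mathcal H$. ∎

### D. Proof of Lemma 4

Write $\mathcal A=\mathcal H_{i-1}\cap\mathcal C_i$, $\eta=\eta(\mathcal A)$ and $s(y)=\nu_i^\top(v-w\theta_i)$. The body $\mathcal H_i$ is covered by the three sets

$$
\mathcal P_1=\mathcal H_i\cap\{s>0\},\qquad
\mathcal P_2=\mathcal H_i\cap\{l\le\tfrac34\eta\},\qquad
\mathcal P_3=\mathcal H_i\cap\{s\le0,\ l>\tfrac34\eta\}.
$$

We bound them in turn.

*The retained side.* Since $\mathcal H_i\subseteq\mathcal H_{i-1}$, condition (14) gives $\mu(\mathcal P_1)\le\frac23\mu(\mathcal H_{i-1})$.

*The low part.* Choose $y^*\in\mathcal H_i$ with $l(y^*)=\eta$. The map $y\mapsto(y+y^*)/2$ sends $\mathcal H_i$ injectively into itself and has Jacobian $2^{-(r+2)}$. When $0<l\le\frac34\eta$, it raises the last coordinate to $(l+\eta)/2\ge\frac76l$. Using $r+2\le3r$ and $b\ge29r$, we obtain

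$$
\mu(\mathcal P_2)\le2^{r+2}\Big(\frac67\Big)^b\mu(\mathcal H_i)\le\Big(8\Big(\frac67\Big)^{29}\Big)^r\mu(\mathcal H_i)\le0.092\,\mu(\mathcal H_i).
$$

*The high part on the removed side.* Put $\tau=\eta/(4\sqrt r)$ and $d=(0,\nu_i,0)$. We claim that

$$
\mathcal P_3+\tau d\subseteq\Big(1-\frac1{8r}\Big)\mathcal H_i.\tag{17}
$$

Let $y\in\mathcal P_3$. By (10), we can write $y=\alpha y'+q$ with $\alpha\in[0,1]$, $y'\in\mathcal A$ and $q\in(1-\alpha)\frac\eta2\mathcal D$.

Since $l(q)\le\eta/2$ and $l(y)>\frac34\eta$, we have $\alpha l(y')\ge\eta/4$. As $y'\in\mathcal C_i$, it follows that $\alpha s(y')\ge\tau$. Since $s(y)\le0$, this forces $s(q)\le-\tau$.

The first coordinate of $q$ is zero, so $s(q)=\langle q,d\rangle$. Therefore

$$
\|q+\tau d\|^2=\|q\|^2+2\tau\langle q,d\rangle+\tau^2\le\|q\|^2-\tau^2 .
$$

Using $\tau\le\|q\|\le(1-\alpha)\eta/2\le\eta/2$, we get

$$
\|q+\tau d\|\le\|q\|-\frac{\tau^2}{2\|q\|}\le(1-\alpha)\frac\eta2-\frac{\tau^2}\eta=\beta\,\frac\eta2,\qquad\text{where }\ \beta=1-\alpha-\frac1{8r}.
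$$

In particular $\beta\ge0$. The vector $q+\tau d$ has first coordinate zero, so it lies in $\beta\frac\eta2\mathcal D\subseteq\beta\mathcal H_i$. Hence $y+\tau d\in\alpha\mathcal H_i+\beta\mathcal H_i=(\alpha+\beta)\mathcal H_i$, which proves (17).

Translation by $\tau d$ preserves $\mu$. By homogeneity,

$$
\mu(\mathcal P_3)\le\Big(1-\frac1{8r}\Big)^{32r}\mu(\mathcal H_i)\le e^{-4}\mu(\mathcal H_i)\le0.019\,\mu(\mathcal H_i).
$$

Since $0.092+0.019<1/9$, the three bounds give $\mu(\mathcal H_i)\le\frac23\mu(\mathcal H_{i-1})+\frac19\mu(\mathcal H_i)$. Rearranging proves the lemma. ∎

### E. Proof of Theorem 1

We first follow the intent inside the hypothesis body, and then compare measures.

Define

$$
\omega_0=\frac13,\qquad\omega_j=\omega_{j-1}\Big(1+\frac{\epsilon_j}{\sigma_{j-1}}\Big)^{-3}.
$$

We claim that throughout epoch $j$, the current body contains $\omega_j\mathcal S(c_j,\sigma_j)$.

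Initially $\mathcal S(0,R)\subseteq\mathcal H_0$ and $\|c_0\|\le\sqrt r\,R$. Lemma 3 with $\Delta=R$ gives $\omega_0\mathcal S(c_0,\sigma_0)\subseteq\mathcal H_0$.

At the start of epoch $j$, apply Lemma 3 with $c'=c_j$, $\sigma'=\sigma_{j-1}+\epsilon_j$ and $\Delta=\sqrt2\,\epsilon_j$. Since $1+2\sqrt2\,t\le(1+t)^3$ for $t\ge0$, the body contains $\omega_j\mathcal S(c_j,\sigma_{j-1}+\epsilon_j)$. It therefore contains the shorter segment $\omega_j\mathcal S(c_j,\sigma_j)$. As $\sigma_j\le\rho_j$, Lemma 2 shows that every cut in this epoch preserves that segment. This proves the claim.

By (16), the body also contains $\mathcal G(\omega_j\mathcal S(c_j,\sigma_j))$. With $\lambda=\sigma_j/R$, this set is the image of $\mathcal H_0$ under the linear map

$$
(w,v,l)\mapsto\omega_j\,(w,\ wc_j+\lambda v,\ \lambda l).
$$

The map has determinant $\omega_j^{r+2}\lambda^{r+1}$, and it multiplies the density in (12) by $(\omega_j\lambda)^b$. Thus every body $\mathcal H$ held during epoch $j$ satisfies

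$$
\mu(\mathcal H)\ge\omega_j^N\Big(\frac{\sigma_j}R\Big)^{N-1}\mu(\mathcal H_0).\tag{18}
$$

The set $\mathcal H_0$ is full-dimensional and has positive height, so $\mu(\mathcal H_0)>0$. Each body therefore has positive measure. Each also lies in $\mathcal H_0\subseteq\{w\ge0\}$, so $\bar w>0$. By induction on $i$, the estimate (13) is always well defined.

Now suppose that $K$ cuts have been made. If the last epoch has not been reached, append the remaining epochs without further cuts. Lemma 4 and (18) give

$$
(3/4)^K\ge\omega_n^N(\sigma_n/R)^{N-1}.
$$

We have $\ln(1/\omega_n)=\ln3+3\Gamma$. Also, $\ln3\le\ln(R/\sigma_n)$ because $\sigma_n\le R/4$. By (7),

$$
K\ln\frac43\le N\Big(\ln3+3\Gamma+\ln\frac R{\sigma_n}\Big)\le3N\Lambda=96\,r\Lambda .
$$

The theorem follows from $96/\ln(4/3)<334$. ∎

### F. Proof of Theorem 2

We check the instance, construct the user, count the corrections in one epoch, and sum over the epochs.

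*The instance.* Let $\theta\in\Omega$ and $u\in[-M,M]$. In zone $h$, we have $g_\theta\le-M<0$ and

$$
-\frac{\partial B}{\partial u}=\gamma\Big(\frac1{3M}-\frac1{3M+\theta[h]-u}\Big).\tag{19}
$$

This expression has the sign of $\theta[h]-u$. The function $B$ is strictly convex in $u$, so the plan of $\theta$ is $u=\theta[h]$, and (3) holds. A learner thus chooses an arbitrary input in $[-M,M]$ at each step.

*The intent.* Set $V_0=R$ and $z_0=0\in\mathbb R^r$. For $j\ge1$, let $U_j=V_{j-1}+\epsilon_j$ and distinguish two cases.

- If $U_j<4\rho_j$, the epoch is *passive*. Set $V_j=U_j$ and $z_j=z_{j-1}$. The epoch lasts $r$ steps.
- If $U_j\ge4\rho_j$, the epoch is *active*. Set $V_j=\rho_j$ and $q_j=\lceil(U_j-\rho_j)/(2\rho_j)\rceil\ge2$. Take $q_j$ equally spaced points in $[-(U_j-\rho_j),\,U_j-\rho_j]$, including both endpoints. Their spacing exceeds $4\rho_j$. Draw the coordinates of $z_j-z_{j-1}$ uniformly from these points, independently of each other and of all other draws. The epoch lasts $rL_j$ steps, where $L_j=\lfloor\log_2q_j\rfloor\ge1$.

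Let $Q_j=z_j+[-V_j,V_j]^r$. In both cases,

$$
Q_j\subseteq z_{j-1}+[-U_j,U_j]^r=Q_{j-1}+[-\epsilon_j,\epsilon_j]^r.
$$

Put $c_n=z_n$. Working backward, let $c_{j-1}$ be the coordinatewise projection of $c_j$ onto $Q_{j-1}$. Then $c_j\in Q_j$ for all $j$, and $c_0\in\Theta_0$. Moreover $\|c_j-c_{j-1}\|_\infty\le\epsilon_j$, so $\|c_j-c_{j-1}\|\le\delta_j$. By the choice of $M$, all the balls $\mathcal B(c_j,\rho_j)$ lie in $\Omega$. The intent therefore follows the schedule.

*The user.* In zone $h$ and epoch $j$, the user gives the correction $a=\operatorname{sign}(z_j[h]-u)$ if

$$
|u-z_j[h]|>V_j+\rho_j,
$$

and is silent otherwise. Every $\theta$ in the intent ball satisfies $|\theta[h]-z_j[h]|\le V_j+\rho_j$. By (19), each correction satisfies (5) strictly. When the user is silent, $|u-c_j[h]|\le2V_j+\rho_j\le9\rho_j$.

*One active epoch.* Fix an active epoch $j$ and a zone $h$, and abbreviate $q=q_j$ and $L=L_j$. Condition on the learner's randomness, on $z_0,\dots,z_{j-1}$, and on all coordinates of $z_j$ except the $h$th. This fixes the history before epoch $j$. The coordinate $z_j[h]$ remains uniform on $q$ values that are more than $4\rho_j$ apart.

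The zone is visited $L$ times in this epoch. Under the conditioning, the input at each visit is determined by the responses at the epoch's earlier visits to this zone. If the first $t-1$ visits were all corrected, there are at most $2^{t-1}$ possible inputs at visit $t$. Silence requires $|u-z_j[h]|\le2\rho_j$, so each input produces silence for at most one value of $z_j[h]$.

Consequently, at most $1+2+\dots+2^{t-1}=2^t-1$ values produce a silence within the first $t$ visits. The expected number of corrections in this zone is at least

$$
\sum_{t=1}^L\Big(1-\frac{2^t-1}{q}\Big)\ge L-2+\frac{L+2}{2^L}\ge\frac L2 .
$$

The first inequality uses $q\ge2^L$. The second is checked directly for $L\le3$ and is immediate for $L\ge4$.

Also, $U_j/\rho_j\le2q+1<2^{L+2}\le8^L$. Summing over the zones, the epoch contributes at least $r\ln(U_j/V_j)/(2\ln8)$ corrections in expectation.

*All epochs.* Passive epochs have $U_j=V_j$. The total number of corrections $K$ therefore satisfies

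$$
\mathbb EK\ge\frac{r\Lambda'}{2\ln8},\qquad
\Lambda'=\sum_{j=1}^n\ln\frac{U_j}{V_j}=\ln\frac R{V_n}+\sum_{j=1}^n\ln\Big(1+\frac{\epsilon_j}{V_{j-1}}\Big).
$$

It remains to compare $\Lambda'$ with $\Lambda$. In both kinds of epoch, $V_j\le\min\{4\rho_j,\ V_{j-1}+\epsilon_j\}$. Induction with (6) gives $V_j\le4\sigma_j$. By concavity, $\ln(1+t/4)\ge\frac14\ln(1+t)$ for $t\ge0$. Using (7) and $\sigma_n\le R$, we obtain

$$
\Lambda'\ge\ln\frac R{\sigma_n}-\ln4+\frac\Gamma4\ge\frac\Lambda4-\ln4 .
$$

The first epoch is active, because $U_1\ge R\ge4\rho_1$. Every term $\ln(U_j/V_j)$ is nonnegative, so $\Lambda'\ge\ln4$ as well. Adding the two bounds gives $\Lambda'\ge\Lambda/8$. Hence

$$
\mathbb EK\ge\frac{r\Lambda}{16\ln8}\ge\frac{r\Lambda}{34}.\qquad∎
$$

### G. Proof of Theorem 3

For part (I), regard each of the first $k$ steps as an epoch, with $\delta_1=0$ and $\delta_j=\delta$ for $j\ge2$. By (1) and $\ln(1+t)\le t$,

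$$
r\Lambda\le r\ln(R/\rho)+k\sqrt r\,\delta/\rho .
$$

Theorem 1 gives the claim.

For part (II), start the center at the origin and divide time into blocks. For each block, draw a fresh target uniformly from $\{-2\rho,2\rho\}^r$. The center moves to the target along a straight line in $k_0=\lceil4\rho\sqrt r/\delta\rceil$ equal steps, and then rests there for $r$ steps. Each step has length at most $\delta$, and all intent balls lie in $[-3\rho,3\rho]^r\subseteq\Theta_0$.

While the center moves, the user corrects toward zero exactly when $|u|>3\rho$. This feedback satisfies (5) by (19), and it reveals nothing about the target. While the center rests at $c$, the user in zone $h$ corrects toward $c[h]$ exactly when $|u-c[h]|>\rho$. This also satisfies (5).

The $r$ resting steps visit each zone once. At the visit to zone $h$, the sign of $c[h]$ is independent of everything the learner has observed. No input is within $\rho$ of both $2\rho$ and $-2\rho$, so the step is corrected with probability at least $1/2$.

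Each block thus has at least $r/2$ corrections in expectation, and its length is $r+k_0\le2r+4\rho\sqrt r/\delta$. Therefore

$$
\liminf_{k\to\infty}\frac{\mathbb EK_k}k\ge\frac1{4+8\rho/(\sqrt r\,\delta)}\ge\frac1{12}\min\Big\{1,\frac{\sqrt r\,\delta}\rho\Big\}.\qquad∎
$$
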